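\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\hba}{{\widehat{\boldsymbol\alpha}}}
\newcommand{\Ric}{\mathcal R}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\diag}{diag}

\title{Quasi-optimality of mirrored Ritz shifts\\ for passive single-output Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cayley subspace iteration (Riccati ADI) and the Galerkin rational Krylov method give the same approximate solution of $A^*X+XA-XFX+G=0$ when the shifts are the mirrored closed-loop Ritz values. Lin and Simoncini asked whether such shifts are optimal in some sense. We answer this question for $A+A^*$ negative definite, $F$ positive semidefinite, and $G$ positive semidefinite of rank one. Sets of $k$ such shifts exist for every $k$ up to the dimension of the full Krylov space, and \emph{every} one of them gives an error within a fixed factor of the best rank-$k$ error. The factor depends on a condition number $\kappa$ of $A$ and on the size of the quadratic term, but not on $k$ or on the order of $A$. Its linear growth in $\kappa$ is sharp, and the statement fails for $G$ of rank two. The proof rests on a computable two-sided estimate that holds for arbitrary shifts in the right half-plane. If $A$ is also Hermitian, $2+k\log_2\kappa$ Ritz updates and one reduced Riccati equation yield shifts that attain the bound up to a factor of four.
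\end{abstract}

\section{Introduction}
This paper concerns the low rank approximation of the stabilizing solution $X_+$ of
\begin{equation}\label{eq:are}
\Ric(X):=A^*X+XA-XFX+G=0,\qquad F=BB^*,\quad G=C^*C,
\end{equation}
where $A\in\CC^{n\times n}$, $0\neq C\in\CC^{p\times n}$, and $B$ has any number of columns. Throughout, $A$ is \emph{passive}, that is, $A+A^*$ is negative definite. Let $\delta>0$ be the largest and $\kappa$ the smallest number such that
\begin{equation}\label{eq:passive}
\Re(x^*Ax)\le-\delta\|x\|^2,\qquad \|A^*x\|^2\le-\kappa\delta\,\Re(x^*Ax)\qquad\text{for all }x .
\end{equation}
Then $\|A\|/\delta\le\kappa\le(\|A\|/\delta)^2$, and $\kappa$ is the usual condition number if $A$ is Hermitian. We measure the quadratic term by $\beta$, and combine the two parameters in a constant $\Lambda$:
\begin{equation}\label{eq:Lambda}
\beta=\frac{(\|F\|\tr G)^{1/2}}{\delta},\qquad \Lambda=4(\kappa+\beta)(1+\beta)^4 .
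\end{equation}

Two widely used solvers for large equations of this type work in a rational Krylov subspace. The first is the subspace iteration of Lin and Simoncini \cite{LS}, which applies Cayley transforms of the Hamiltonian matrix to the graph of the current iterate. It generates the same matrices as the Riccati ADI method \cite{RADI}. It can be interpreted as a projected optimal control problem \cite{MOR} and as an oblique projection \cite{BF,Z}. The second is Galerkin projection \cite{SSM,S}. The accuracy of both depends on the shifts.

For $p=1$, Lin and Simoncini showed that when the two methods agree, the shifts are the mirror images of the Ritz values of the closed-loop matrix on the space that these same shifts generate \cite[Theorem 6.4]{LS}. We call such shifts \emph{self-consistent}. On this basis they proposed closed-loop Ritz values for shift selection, and they left open whether the condition implies any optimality property.

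Even for the Lyapunov equation, $F=0$, the known answers are partial. There the equivalence of the two methods is due to \cite{DKS,FG}; see also \cite{WP}. For Hermitian $A$, self-consistent shifts are the fixed points of the iterative rational Krylov algorithm IRKA \cite{GAB}, and Benner and Breiten \cite{BB} related them to local minimization of the error in an energy norm. Local optimality in a nonconvex problem does not bound the error, and for non-Hermitian $A$ that norm is unavailable. Nevertheless, Flagg and Gugercin \cite{FG} observed on benchmark problems that these shifts come close to the truncated singular value decomposition. The a priori bounds in \cite{B,DKS} are in terms of the field of values, not of the singular values of the solution, and the estimates for Markov functions in \cite{BSW} are asymptotic. For $F\ne0$, Simoncini \cite{S} supported the use of closed-loop Ritz values by a formula for the Galerkin residual.

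Our aim is to prove that self-consistency implies global quasi-optimality. Let $p=1$, and let $k$ not exceed the dimension of the Krylov space generated by $A^*$ and $C^*$. Theorem~\ref{th:main} shows that self-consistent sets $\ba$ of $k$ shifts exist, and that each of them gives an iterate $X_k(\ba)\preceq X_+$ with
\begin{equation}\label{eq:intro}
\lambda_{k+1}(X_+)\le\|X_+-X_k(\ba)\|\le\tr\bigl(X_+-X_k(\ba)\bigr)\le\Lambda\,\lambda_{k+1}(X_+).
\end{equation}
Thus $X_k(\ba)$ is within a factor $\Lambda$ of the best rank-$k$ approximation in every unitarily invariant norm. In particular, no other choice of $k$ shifts, for either method, gains more than this factor. No gap or decay of the eigenvalues of $X_+$ is assumed, and $X_k(\ba)$ is not assumed to be stabilizing. To our knowledge, \eqref{eq:intro} is new even for Hermitian $A$ and $F=0$.

The main tool is a two-sided estimate for arbitrary shifts and any $p$ (section~\ref{sec:two}). The minimum of a computable function on the imaginary axis bounds an eigenvalue of $X_+$ from below, and its maximum bounds the error after one update of the shifts. For $p=1$, self-consistency makes this function constant. The idea that an error curve of nearly constant modulus certifies near-optimality comes from complex approximation \cite{AAK,T}. Since the estimate is not limited to fixed points, it also gives a stopping criterion (section~\ref{sec:self}) and, for Hermitian $A$, a finite procedure for choosing the shifts (section~\ref{sec:alg}). Section~\ref{sec:ex} shows the limits of these results by examples.

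We use the following notation. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|\cdot\|_{L^2}$ is the norm of $L^2(0,\infty)$. The Loewner order is $\preceq$. The eigenvalues of $M\succeq0$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, continued by zeros. A matrix is stable if its eigenvalues have negative real part, and $\CC_+$ is the open right half-plane. Sets of shifts are counted with multiplicity.

\section{The subspace iteration and the Ritz update}\label{sec:pre}
A \emph{shift pair} of order $k$ is an observable pair $(S,L)\in\CC^{k\times k}\times\CC^{p\times k}$ with $-S$ stable. The eigenvalues of $S$ are its shifts. The equations
\begin{equation}\label{eq:JT}
A^*J=JS-C^*L,\qquad S^*T+TS=L^*L+J^*FJ
\end{equation}
have unique solutions $J$ and $T\succ0$, and we put $X(S,L)=JT^{-1}J^*$. Substitution gives
\begin{equation}\label{eq:res}
\Ric(X(S,L))=(C^*-JT^{-1}L^*)(C^*-JT^{-1}L^*)^* .
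\end{equation}
Passing to a similar pair $(M^{-1}SM,LM)$ replaces $J$ by $JM$ and leaves $X(S,L)$ unchanged.

For $p=1$, a shift pair is determined up to similarity by its shifts $\ba=\{\alpha_1,\dots,\alpha_k\}\subset\CC_+$, and we write $X_k(\ba)=X(S,L)$. This matrix is the $k$th iterate of the subspace iteration started at zero. For distinct shifts that is \cite[Proposition 6.1]{LS}, with $S=\diag(\alpha_j)$ and $L=[1,\dots,1]$, and for repeated shifts it follows by continuity. With $q(s)=\prod_j(s-\alpha_j)$, the range of $J$ is the rational Krylov subspace
\begin{equation}\label{eq:rk}
\range\bigl(q(A^*)^{-1}[C^*,A^*C^*,\dots,(A^*)^{k-1}C^*]\bigr).
\end{equation}
It has dimension $k$ when $k\le d$, where $d$ denotes the dimension of the Krylov space generated by $A^*$ and $C^*$. For $p>1$, shift pairs describe block and tangential rational Krylov subspaces.

\subsection{A variational description}
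We shall use a dual form of the control interpretation in \cite{MOR}. Recall \cite{LR} that
\[
x_0^*X_+x_0=\min_{u\in L^2}\bigl(\|Cx\|_{L^2}^2+\|u\|_{L^2}^2\bigr),\qquad \dot x=Ax+Bu,\quad x(0)=x_0 .
\]
With a function $y\in L^2(0,\infty;\CC^p)$ we associate
\begin{equation}\label{eq:z}
z(t)=\int_0^\infty e^{\tau A^*}C^*y(t+\tau)\,d\tau,\qquad \En(y)=\|y\|_{L^2}^2+\|B^*z\|_{L^2}^2 .
\end{equation}
Thus $z$ is the only solution of $-\dot z=A^*z+C^*y$ that tends to zero.

\begin{lemma}\label{lem:dual}
For all $x_0\in\CC^n$ and $u,y\in L^2$, with $x$ and $z$ as above,
\[
0\le x_0^*X_+x_0-\bigl(2\Re(x_0^*z(0))-\En(y)\bigr)\le\|Cx-y\|_{L^2}^2+\|u+B^*z\|_{L^2}^2 .
\]
\end{lemma}
\begin{proof}
Integrating $\frac d{dt}(z^*x)=-y^*Cx+z^*Bu$ over $(0,\infty)$ shows that
\[
\|Cx\|_{L^2}^2+\|u\|_{L^2}^2-\bigl(2\Re(x_0^*z(0))-\En(y)\bigr)=\|Cx-y\|_{L^2}^2+\|u+B^*z\|_{L^2}^2 .
\]
The optimal $u$ gives the first inequality, and an arbitrary $u$ gives the second.
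\end{proof}

If $y(t)=Le^{-tS}\xi_0$, then \eqref{eq:JT} gives $z(t)=Je^{-tS}\xi_0$ and $\En(y)=\xi_0^*T\xi_0$. Therefore
\begin{equation}\label{eq:var}
x_0^*X(S,L)x_0=\max\bigl\{2\Re(x_0^*z(0))-\En(y):\ y(t)=Le^{-tS}\xi_0,\ \xi_0\in\CC^k\bigr\},
\end{equation}
and Lemma~\ref{lem:dual} shows that $0\preceq X(S,L)\preceq X_+$.

\subsection{The Ritz update}
Suppose that $J$ has rank $k$. After a similarity we may assume that $J=V$ has orthonormal columns. Put
\[
K=V^*A^*V,\quad B_1=V^*B,\quad C_1=CV,\quad \Pi=I-VV^*,\quad D=\Pi C^* .
\]
The first equation in \eqref{eq:JT} splits into
\begin{equation}\label{eq:split}
S=K+C_1^*L,\qquad \Pi A^*V=-DL .
\end{equation}
Both $N=A^*$ and $N=K$ satisfy $\|e^{tN}\|\le e^{-\delta t}$ for $t\ge0$, so that, for real $\omega$,
\begin{equation}\label{eq:basic}
\|(i\omega I-N)^{-1}\|\le\frac1\delta,\qquad \frac1{2\pi}\int_\RR\|(i\omega I-N)^{-1}v\|^2d\omega\le\frac{\|v\|^2}{2\delta}.
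\end{equation}
The Galerkin approximation is $VYV^*$, where $Y\succeq0$ is the stabilizing solution of
\begin{equation}\label{eq:red}
KY+YK^*-YB_1B_1^*Y+C_1^*C_1=0 .
\end{equation}
In terms of the stable reduced closed-loop matrix $A_c=K^*-B_1B_1^*Y$, this equation reads
\begin{equation}\label{eq:red2}
KY+YA_c+C_1^*C_1=0,\qquad\text{or}\qquad A_c^*Y+YA_c+YB_1B_1^*Y+C_1^*C_1=0 .
\end{equation}
We define the \emph{Ritz update} of $(S,L)$ to be $(\widehat S,\widehat L)=(-A_c,C_1)$. Its shifts $\hba$ are the reflections in the imaginary axis of the Ritz values of $A^*-VYV^*F$ on $\range(V)$.

\begin{lemma}
The Ritz update is a shift pair.
\end{lemma}
\begin{proof}
Only observability needs a proof. Let $A_cv=\lambda v$ and $C_1v=0$, with $\Re\lambda<0$. By \eqref{eq:red2}, $KYv=-\lambda Yv$, and so $Yv=0$ because $K$ is stable. Hence $K^*v=\lambda v$, and \eqref{eq:split} gives $S^*v=\lambda v$. Since $-S$ is stable, $v=0$.
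\end{proof}

\section{A two-sided estimate}\label{sec:two}
In this section $p$ is arbitrary. We introduce the Galerkin residual of the shifted linear systems and the reduced transfer function,
\[
R(s)=C^*-(sI-A^*)V(sI-K)^{-1}C_1^*,\qquad H(s)=B_1^*(sI-K)^{-1}C_1^* .
\]
By \eqref{eq:split},
\begin{equation}\label{eq:R}
R(s)=D\,\Theta(s),\qquad \Theta(s)=I-L(sI-K)^{-1}C_1^* .
\end{equation}
Let $\rho_-$ and $\rho_+$ be the infimum and the supremum of
\begin{equation}\label{eq:rho}
\frac{\|R(i\omega)\eta\|}{\bigl(\|\eta\|^2+\|H(i\omega)\eta\|^2\bigr)^{1/2}},\qquad \omega\in\RR,\quad 0\ne\eta\in\CC^p,
\end{equation}
and let $r_+=\sup_{\omega}\|R(i\omega)\|$. Since $\|H(i\omega)\|\le\beta$ by \eqref{eq:basic},
\begin{equation}\label{eq:rplus}
r_+^2\le(1+\beta^2)\rho_+^2 .
\end{equation}

Our first theorem says that if the residual is large at \emph{all} frequencies, then $X_+$ has more than $k$ large eigenvalues.

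\begin{theorem}\label{th:lower}
Let $A$ be passive and let $(S,L)$ be a shift pair of order $k$ for which $J$ has rank $k$. Then
\[
\lambda_k\bigl(X(S,L)\bigr)\ge\frac{2\rho_-^2}{\kappa\delta},\qquad
\lambda_{k+p}(X_+)\ge\frac{\rho_-^2}{8\delta(\kappa+\beta)} .
\]
\end{theorem}
\begin{proof}
We may assume $\rho_->0$. Letting $\omega\to\infty$ in \eqref{eq:rho} shows that $D$ has rank $p$ and that $\rho_-\le\|C\|$. In particular $\rho_-\|B\|\le\beta\delta$. We shall construct a space of dimension $k+p$ whose vectors can be written as $z(0)$ with small $\En(y)$.

Put $a=2\delta(\kappa+\beta)$, so that $a\ge2\|A\|$. Given $\xi_0\in\CC^k$ and $\eta\in\CC^p$, let $w=(aI-A^*)^{-1}D\eta$, and let $\xi$ solve
\[
-\dot\xi=S\xi+C_1^*\eta e^{-at},\qquad \xi(0)=\xi_0 .
\]
Since $-S$ is stable, $\xi$ decays exponentially. Define
\[
y=L\xi+\eta e^{-at},\qquad z=V\xi+we^{-at}.
\]
From $A^*V=VS-C^*L$ and $C^*=VC_1^*+D$ we get $-\dot z=A^*z+C^*y$. So $z$ is the function associated with $y$ in \eqref{eq:z}. By \eqref{eq:split} we also have $-\dot\xi=K\xi+C_1^*y$.

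For $s=i\omega$ write $\tilde f(s)=\int_\RR e^{st}f(t)\,dt$, where functions on $(0,\infty)$ are extended by zero. The last differential equation and the definition of $y$ become
\[
\tilde\xi=(sI-K)^{-1}(C_1^*\tilde y-\xi_0),\qquad \tilde y=L\tilde\xi+\frac{\eta}{a-s}.
\]
Together with \eqref{eq:split} and \eqref{eq:R}, these give
\begin{equation}\label{eq:key}
H\tilde y=B_1^*\tilde\xi+B_1^*(sI-K)^{-1}\xi_0,\qquad
R\tilde y=\frac{D\eta}{a-s}+\Pi A^*V(sI-K)^{-1}\xi_0 .
\end{equation}
In each sum the first term is the transform of a function supported in $t>0$. Since $K$ is stable, $(sI-K)^{-1}\xi_0$ is the transform of $e^{-tK}\xi_0$ restricted to $t<0$. Hence both sums are orthogonal in $L^2(i\RR)$. Moreover, by \eqref{eq:passive},
\[
\|A^*Ve^{tK}\xi_0\|^2\le-\frac{\kappa\delta}2\,\frac d{dt}\|e^{tK}\xi_0\|^2 .
\]
Plancherel's theorem and the definition of $\rho_-$ now yield
\begin{equation}\label{eq:energy}
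\begin{aligned}
\rho_-^2\bigl(\|y\|_{L^2}^2+\|B_1^*\xi\|_{L^2}^2\bigr)
&\le\frac{\rho_-^2}{2\pi}\int_\RR\bigl(\|\tilde y\|^2+\|H\tilde y\|^2\bigr)d\omega\\
&\le\frac1{2\pi}\int_\RR\|R\tilde y\|^2d\omega
\le\frac{\|D\eta\|^2}{2a}+\frac{\kappa\delta}2\|\xi_0\|^2 .
\end{aligned}
\end{equation}
For $\eta=0$ the left-hand side is $\rho_-^2\,\xi_0^*T\xi_0$. Thus $\|T\|\le\kappa\delta/(2\rho_-^2)$, and the first assertion follows from $X(S,L)=VT^{-1}V^*$.

For the second, let $z_0=z(0)=V\xi_0+w$. As $V^*D=0$, we have $aV^*w=V^*A^*w$, so $\|V^*w\|\le\|w\|/2$. Consequently $\|w\|\le\frac2{\sqrt3}\|\Pi w\|$ and $\|V^*w\|\le\frac1{\sqrt3}\|\Pi w\|$. Using $\Pi w=\Pi z_0$, $\xi_0=V^*z_0-V^*w$ and $\|D\eta\|\le\frac32a\|w\|$, we obtain
\[
\|w\|\le\tfrac2{\sqrt3}\|z_0\|,\qquad \|\xi_0\|\le\tfrac2{\sqrt3}\|z_0\|,\qquad \|D\eta\|\le\sqrt3\,a\|z_0\| .
\]
In particular $(\xi_0,\eta)\mapsto z_0$ is injective, and the vectors $z_0$ fill a space of dimension $k+p$. Since $B^*z=B_1^*\xi+B^*we^{-at}$, and $\kappa\delta$ and $\beta\delta$ are at most $a/2$, \eqref{eq:energy} gives
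\[
\rho_-\En(y)^{1/2}\le\Bigl(\frac{3a}2+\frac{2\kappa\delta}3\Bigr)^{1/2}\|z_0\|+\frac{\beta\delta\|w\|}{\sqrt{2a}}
\le\Bigl(\sqrt{\tfrac{11}6}+\sqrt{\tfrac16}\Bigr)\sqrt a\,\|z_0\|\le2\sqrt a\,\|z_0\| .
\]
So $\En(y)\le\|z_0\|^2/\sigma$ with $\sigma=\rho_-^2/(4a)$. Lemma~\ref{lem:dual} with $x_0=z_0/\sigma$ gives $x_0^*X_+x_0\ge\sigma\|x_0\|^2$. By the Courant--Fischer theorem, $\lambda_{k+p}(X_+)\ge\sigma$.
\end{proof}

Conversely, if the residual is small at all frequencies, then the updated shifts give an accurate iterate.

\begin{theorem}\label{th:upper}
Under the hypotheses of Theorem~\ref{th:lower}, the Ritz update satisfies
\[
\tr\bigl(X_+-X(\widehat S,\widehat L)\bigr)\le\frac{(\sqrt p+\beta)^2}{2\delta}\,r_+^2\le\frac{p(1+\beta)^4}{2\delta}\,\rho_+^2 .
\]
\end{theorem}
\begin{proof}
Given $x_0$, we apply Lemma~\ref{lem:dual} to the optimal input and output of the reduced problem:
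\[
\zeta(t)=e^{tA_c}V^*x_0,\qquad u=-B_1^*Y\zeta,\qquad y=C_1\zeta .
\]
This $y$ is admissible in \eqref{eq:var} for the pair $(\widehat S,\widehat L)$. Hence $E=X_+-X(\widehat S,\widehat L)$ satisfies
\begin{equation}\label{eq:gap}
x_0^*Ex_0\le\|Cx-y\|_{L^2}^2+\|u+B^*z\|_{L^2}^2 .
\end{equation}
We have $\dot\zeta=K^*\zeta+B_1u$, and \eqref{eq:red2} gives
\[
-\tfrac d{dt}(Y\zeta)=K(Y\zeta)+C_1^*y,\qquad \|u\|_{L^2}^2+\|y\|_{L^2}^2=x_0^*VYV^*x_0 .
\]
Let $\Gamma(t)=e^{tA^*}C^*-Ve^{tK}C_1^*$. Variation of constants shows that
\begin{align*}
Cx(t)-y(t)&=\Gamma(t)^*x_0+\int_0^t\Gamma(t-\tau)^*Bu(\tau)\,d\tau,\\
u(t)+B^*z(t)&=B^*\bigl(z(t)-VY\zeta(t)\bigr)=\int_0^\infty B^*\Gamma(\tau)y(t+\tau)\,d\tau .
\end{align*}
The Laplace transform of $\Gamma$ is $(sI-A^*)^{-1}R(s)$. By \eqref{eq:basic}, both integral operators have norm at most $r_+\|B\|/\delta$ on $L^2$. So \eqref{eq:gap} gives
\begin{equation}\label{eq:pt}
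(x_0^*Ex_0)^{1/2}\le\|\Gamma^*x_0\|_{L^2}+\frac{r_+\|B\|}\delta\,(x_0^*VYV^*x_0)^{1/2}.
\end{equation}
Let the columns of $W$ be an orthonormal basis of $\range(D)$; there are at most $p$ of them. Since $R=WW^*R$, we have in the Frobenius norm
\[
\int_0^\infty\|\Gamma(t)\|_F^2\,dt\le\frac{r_+^2}{2\pi}\int_\RR\|(i\omega I-A^*)^{-1}W\|_F^2\,d\omega\le\frac{p\,r_+^2}{2\delta}.
\]
Taking traces in \eqref{eq:red} gives $\tr Y\le\tr G/(2\delta)$. Now let $x_0$ run through an orthonormal basis in \eqref{eq:pt}. Minkowski's inequality yields $(\tr E)^{1/2}\le r_+(\sqrt p+\beta)/\sqrt{2\delta}$. The second inequality of the theorem follows from \eqref{eq:rplus}.
\end{proof}

\section{Self-consistent shifts}\label{sec:self}
We now take $p=1$ and $1\le k\le d$, and put $\gamma=\|D\|$. The quotient \eqref{eq:rho} no longer depends on $\eta$, and we denote it by $\rho(\omega)$. The next lemma combines the usual formula for the shifted residual \cite{DS} with Kalman's return difference identity.

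\begin{lemma}\label{lem:rho}
We have $R(s)=D\prod_j(s-\alpha_j)/\det(sI-K)$ and
\[
\rho(\omega)=\gamma\prod_{j=1}^k\left|\frac{i\omega-\alpha_j}{i\omega-\widehat\alpha_j}\right| .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:split}, $\det(sI-S)=\Theta(s)\det(sI-K)$, which proves the first formula. The reduced Hamiltonian matrix
\[
\mathcal H_k=\begin{bmatrix}K^*&-B_1B_1^*\\-C_1^*C_1&-K\end{bmatrix}
\]
has characteristic polynomial $\det(sI-A_c)\det(sI+A_c^*)$. Evaluating this polynomial at $s=-i\omega$ by a Schur complement, we find
\[
|\det(i\omega I+A_c)|^2=|\det(i\omega I-K)|^2\bigl(1+\|H(i\omega)\|^2\bigr).
\]
The left-hand side is $\prod_j|i\omega-\widehat\alpha_j|^2$, and the second formula follows.
\end{proof}

The rational function with closed-loop Ritz values that is used for adaptive shift selection in \cite[Remark 6.5]{LS} and \cite{S} therefore has modulus $\rho/\gamma$, or its reciprocal, on the imaginary axis. Its oscillation,
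\[
\Delta(\ba)=\sup_{\omega\in\RR}\prod_{j=1}^k\left|\frac{i\omega-\alpha_j}{i\omega-\widehat\alpha_j}\right|\cdot
\sup_{\omega\in\RR}\prod_{j=1}^k\left|\frac{i\omega-\widehat\alpha_j}{i\omega-\alpha_j}\right| ,
\]
controls the distance from optimality.

\begin{theorem}\label{th:any}
Let $A$ be passive, $p=1$ and $1\le k\le d$. For any set $\ba$ of $k$ shifts in $\CC_+$, the mirrored closed-loop Ritz values $\hba$ satisfy
\[
\tr\bigl(X_+-X_k(\hba)\bigr)\le\Lambda\,\Delta(\ba)^2\,\lambda_{k+1}(X_+).
\]
Moreover, for any ordering of the two sets,
\[
\log\Delta(\ba)\le\sum_{j=1}^k|\alpha_j-\widehat\alpha_j|\Bigl(\frac1{\Re\alpha_j}+\frac1{\Re\widehat\alpha_j}\Bigr).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rho}, $\rho_+=\Delta(\ba)\rho_-$, so the first bound follows from Theorems~\ref{th:lower} and~\ref{th:upper}. The second follows from $|i\omega-\alpha|/|i\omega-\alpha'|\le1+|\alpha-\alpha'|/\Re\alpha'$ for $\alpha,\alpha'\in\CC_+$.
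\end{proof}

Hence a fixed point iteration on the shifts can be stopped as soon as each shift moves by $O(1/k)$ times its real part, however small the error is meant to be.

We say that $\ba$ is \emph{self-consistent} if $\hba=\ba$. The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $A$ be passive, $p=1$ and $1\le k\le d$.
\begin{enumerate}
\item[$(i)$] There is a self-consistent set of $k$ shifts. For real data it can be chosen closed under conjugation.
\item[$(ii)$] For every self-consistent set $\ba$ of $k$ shifts, $X_k(\ba)$ is the Galerkin approximation, and
\[
\lambda_{k+1}(X_+)\le\|X_+-X_k(\ba)\|\le\tr\bigl(X_+-X_k(\ba)\bigr)\le\Lambda\,\lambda_{k+1}(X_+).
\]
\item[$(iii)$] For every such set, the residual obeys a bound whose constant does not depend on $F$:
\[
\|\Ric(X_k(\ba))\|\le\frac{\kappa\delta}2\,\lambda_k(X_+).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
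$(i)$ The map $h(a+ib)=\log a+ib$ is a homeomorphism of $\CC_+$ onto $\CC$ that commutes with conjugation. Represent $\ba$ by the $k$ lower coefficients of $\prod_j(s-h(\alpha_j))$. This identifies the space of shift sets with $\CC^k$, and the sets closed under conjugation with $\RR^k$.

For \emph{any} $n\times k$ matrix $V$ with orthonormal columns, $K$ is stable. Hence \eqref{eq:red} has a stabilizing solution, and $\mathcal H_k$ has $k$ eigenvalues in each open half-plane. The negatives of those in the left half-plane form a shift set that depends continuously on $V$, and only through its range. Since these matrices $V$ form a compact set, all resulting shift sets lie in one closed ball of $\CC^k$. The space \eqref{eq:rk} depends continuously on $\ba$, so $\ba\mapsto\hba$ maps this ball continuously into itself. Brouwer's theorem gives a fixed point. For real data the map preserves $\RR^k$, and the same argument applies there.

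$(ii)$ Let $\widehat J,\widehat T$ solve \eqref{eq:JT} for $(\widehat S,\widehat L)$. This pair is similar to $(S,L)$, so $\widehat J=VM$ with $M$ nonsingular. Multiplying its Sylvester equation by $V^*$ gives $KM+MA_c+C_1^*C_1=0$. By \eqref{eq:red2} and uniqueness, $M=Y$, and then also $\widehat T=Y$. Thus $X_k(\ba)=VYV^*$. The first inequality is the Eckart--Young bound. The second holds because the error is positive semidefinite. The third is Theorem~\ref{th:any} with $\Delta(\ba)=1$.

$(iii)$ By \eqref{eq:res}, the residual factor is $C^*-\widehat J\,\widehat T^{-1}C_1^*=D$. So the residual has norm $\gamma^2=\rho_-^2$. Now use the first bound of Theorem~\ref{th:lower} and $X_k(\ba)\preceq X_+$.
\end{proof}

For Hermitian $A$ the factor $\Lambda$ can be exchanged for a fixed number of additional shifts.

\begin{corollary}
Let $A$ be Hermitian negative definite, $p=1$, and $m=\lceil\pi^{-2}\log(4\kappa)\log(4\Lambda)\rceil$. If $m\le k\le d$, then every self-consistent set of $k$ shifts is at least as accurate as the best approximation of rank $k-m$:
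\[
\tr\bigl(X_+-X_k(\ba)\bigr)\le\lambda_{k-m+1}(X_+).
\]
\end{corollary}
\begin{proof}
We adapt the displacement argument of \cite{BT}. For $a>0$, \eqref{eq:are} gives
\[
(aI-A)X_+(aI-A)-(aI+A)X_+(aI+A)=2a(G-X_+FX_+)\preceq2aG .
\]
Applying this with $a=a_1,\dots,a_m$ shows that $X_+\preceq\varphi(A)X_+\varphi(A)+N$, where $\varphi(s)=\prod_j(a_j+s)/(a_j-s)$ and $N$ has rank at most $m$. Hence $\lambda_{k+1}(X_+)\le\|\varphi(A)\|^2\lambda_{k-m+1}(X_+)$. Zolotarev's parameters for $[\delta,\kappa\delta]$ give $\|\varphi(A)\|^2\le4\exp(-\pi^2m/\log(4\kappa))$, see \cite{BT}, and this is at most $1/\Lambda$.
\end{proof}

For a state-space symmetric system, IRKA is the Ritz update with $F=0$. Although its fixed points are defined by first order conditions in $\mathcal H_2$, all of them are quasi-optimal in $\mathcal H_\infty$.

\begin{corollary}
Let $A$ be Hermitian negative definite, $F=0$, $p=1$ and $1\le k\le d$. Put $g(s)=C(sI-A)^{-1}C^*$ and $g_k(s)=C_1(sI-K)^{-1}C_1^*$. For every self-consistent set of $k$ shifts,
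\[
\sup_{\omega\in\RR}|g(i\omega)-g_k(i\omega)|\le8\kappa\,\sigma_{k+1},
\]
where $\sigma_{k+1}=\lambda_{k+1}(X_+)$ is the $(k+1)$st Hankel singular value of $g$.
\end{corollary}
\begin{proof}
Since $V^*R(s)=0$, we have $g(s)-g_k(s)=R(\bar s)^*(sI-A)^{-1}R(s)$. On the imaginary axis $\|R\|=\rho_-$, so the error is at most $\rho_-^2/\delta$. Apply Theorem~\ref{th:lower}.
\end{proof}

\begin{remark}\label{rem:p}
Let $p$ be arbitrary, let $J$ have rank $k$, and suppose that $(\widehat S,\widehat L)$ is similar to $(S,L)$. As in the proof of Theorem~\ref{th:main}, the similarity is given by $Y$. So $L=C_1Y^{-1}$, and the Riccati residual is $DD^*$. With $P=Y^{-1}$ and $N=(i\omega I-K)^{-1}C_1^*$, equation \eqref{eq:red} gives
\[
\Theta^*\Theta=I+N^*(PK+K^*P+PC_1^*C_1P)N=I+H^*H
\]
on the imaginary axis. Hence $\rho_+^2=\lambda_1(DD^*)$ and $\rho_-^2=\lambda_p(DD^*)$. If the residual has rank $p$, the results of section~\ref{sec:two} yield
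\[
\tr\bigl(X_+-X(S,L)\bigr)\le p\Lambda\,\frac{\lambda_1(DD^*)}{\lambda_p(DD^*)}\,\lambda_{k+p}(X_+).
\]
With several outputs, such a pair can thus be far from optimal only if its residual is unbalanced, and this can be checked.
\end{remark}

\section{Selecting the shifts in the Hermitian case}\label{sec:alg}
The existence proof above is not constructive. However, section~\ref{sec:two} only requires a residual of roughly constant size, and for Hermitian $A$ this can be reached in a bounded number of steps. Algorithm~\ref{alg} runs IRKA from a particular starting set and uses $F$ only in its last step. Local convergence of IRKA for symmetric systems was proved in \cite{FBG}; here we rely on monotonicity.

\begin{algorithm}[htb]
\caption{Shift selection for Hermitian negative definite $A$ and $p=1$.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any number $a\ge\|A\|$ and set $\alpha_1=\dots=\alpha_k=a$.
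\STATE Compute an orthonormal basis $V$ of \eqref{eq:rk} and the eigenvalues $\theta_1\le\dots\le\theta_k$ of $-V^*AV$.
\STATE If $\prod_j(\alpha_j/\theta_j)>2$, set $\alpha_j=\theta_j$ for all $j$ and return to line 2.
\STATE Solve \eqref{eq:red} and return the eigenvalues $\hba$ of $-A_c$.
\end{algorithmic}
\end{algorithm}

The next lemma is a case of Markov's theorem on the zeros of orthogonal polynomials \cite[section 6.12]{Sz}. A proof for our discrete setting is in the appendix.

\begin{lemma}\label{lem:markov}
Let $A$ be Hermitian negative definite, $p=1$ and $1\le k\le d$. For positive shifts, each $\theta_i$ is a nondecreasing function of each $\alpha_j$.
\end{lemma}

\begin{theorem}\label{th:alg}
Let $A$ be Hermitian negative definite, $p=1$ and $1\le k\le d$. Algorithm~\ref{alg} executes line 2 at most $2+k\log_2\kappa$ times, and its output satisfies
\[
\tr\bigl(X_+-X_k(\hba)\bigr)\le4\Lambda\,\lambda_{k+1}(X_+).
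\]
\end{theorem}
\begin{proof}
All $\theta_j$ lie in $[\delta,\kappa\delta]$. In the first pass $\theta_j\le\alpha_j$ for all $j$. By Lemma~\ref{lem:markov} and induction, the same holds in every pass. From the second pass on, $\prod_j\alpha_j$ lies in $[\delta^k,(\kappa\delta)^k]$, and every pass that does not terminate divides it by more than two. This gives the count.

On termination, Lemma~\ref{lem:rho} and $0<\theta_j\le\alpha_j$ give
\[
\gamma\le\|R(i\omega)\|=\gamma\prod_j\frac{|i\omega-\alpha_j|}{|i\omega+\theta_j|}\le\gamma\prod_j\frac{\alpha_j}{\theta_j}\le2\gamma .
\]
Since $\|H(i\omega)\|\le\beta$, it follows that $r_+^2\le4\gamma^2\le4(1+\beta^2)\rho_-^2$. The first bound of Theorem~\ref{th:upper} and the second bound of Theorem~\ref{th:lower} complete the proof.
\end{proof}

Each pass takes $k$ shifted solves, so the total number of solves is bounded in terms of $k$ and $\kappa$ alone. One basis $V$ serves every $F\succeq0$.

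\section{Examples}\label{sec:ex}
The following examples, all with $k=1$ and computed exactly, show which features of Theorem~\ref{th:main} are necessary.

\begin{example}
\emph{The dependence on $\kappa$ is sharp.} For $\kappa>1$ take $A=-\diag(1,\kappa)$, $F=0$, $C=[\kappa+3,\ 3\kappa+1]$ and $\alpha=(\kappa+1)/2$. Then $(\alpha I-A)^{-1}C^*=[2,2]^*$, and the Ritz value is $-\alpha$. The shift is therefore self-consistent. All entries of $X_1(\alpha)$ equal $4(\kappa+1)$, and the $(1,1)$ entry of the error is $(\kappa-1)^2/2$. On the other hand,
\[
\lambda_2(X_+)\le\frac{\det X_+}{(X_+)_{11}}=\frac{(3\kappa+1)^2(\kappa-1)^2}{2\kappa(\kappa+1)^2}\le\frac{9(\kappa-1)^2}{2\kappa}.
\]
Hence $\|X_+-X_1(\alpha)\|\ge(\kappa/9)\lambda_2(X_+)$, whereas $\Lambda=4\kappa$.
\end{example}

\begin{example}
\emph{The constant in the error bound must grow with $\beta$.} For $0<\varepsilon<1/4$ take
\[
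A=-\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad C=[1,\ \varepsilon],\qquad
B=\frac{\sqrt{1-4\varepsilon}}{\varepsilon}\begin{bmatrix}1\\(3-\varepsilon)/(1-3\varepsilon)\end{bmatrix}.
\]
Here $\delta=1$, $\kappa=3$ and $\beta=\|B\|\|C\|\to\infty$ as $\varepsilon\to0$. The shift $\alpha=\varepsilon^{-1}-2$ gives $V=[1,0]^*$, $Y=\varepsilon$ and $A_c=-\alpha$, so it is self-consistent. The pair $S=L=1$ gives $J=\frac18[3-\varepsilon,\ 3\varepsilon-1]^*$ and $B^*J=0$. Therefore $\|X_+\|\ge\|X_1(1)\|=2\|J\|^2\to5/16$. Taking traces in \eqref{eq:are} gives $\|X_+B\|\le\|C\|$, whence $\lambda_2(X_+)\le\|C\|^2/\beta$. For small $\varepsilon$ we conclude that $\|X_+-X_1(\alpha)\|\ge(\beta/4)\lambda_2(X_+)$.
\end{example}

\begin{example}
\emph{Closed-loop Ritz values are needed.} Let $n=1$, $A=-1$ and $B=C=1$, so that $X_+=\sqrt2-1$ and $\lambda_2(X_+)=0$. The mirrored Ritz value of $A$ gives $X_1(1)=2/5\ne X_+$. No bound of the form \eqref{eq:intro} can therefore hold for the subspace iteration with open-loop Ritz shifts. The closed-loop value gives $X_1(\sqrt2)=X_+$.
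\end{example}

\begin{example}
\emph{The result fails for two outputs.} Let $A=-I_2$, $F=0$ and $C=\diag(1,\varepsilon)$ with $0<\varepsilon<1$. The pair $S=1$, $L=[0,\ 2/\varepsilon]^*$ gives $V=[0,1]^*$ and is similar to its Ritz update. Its error has norm $1/2$, while $\lambda_2(X_+)=\varepsilon^2/2$. In agreement with Remark~\ref{rem:p}, the residual has rank one.
\end{example}

\section{Conclusions}
For passive equations with one output, the condition under which the subspace iteration and the Galerkin method coincide can always be met, and every way of meeting it gives a near-best low rank approximation. This answers the optimality question of \cite{LS} in the setting in which it was raised. For passive Lyapunov equations it also proves the near-optimality observed in \cite{FG}, with a factor of the correct order in $\kappa$. The condition need only hold approximately, and the loss can be bounded from the shifts and the Ritz values alone.

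Three questions remain. The worst-case growth of the factor with $\beta$ is at least linear and at most of degree five, and we have not determined it. We give no algorithm that is guaranteed to make $\Delta(\ba)$ moderate for non-Hermitian $A$. For several outputs, we do not know whether a quasi-optimal self-consistent pair always exists.

\section*{Appendix}
We prove Lemma~\ref{lem:markov}. Let $\nu_0$ be the spectral measure of $-A$ for the vector $C^*$. It has $d$ atoms in $[\delta,\kappa\delta]$. By \eqref{eq:rk}, the $\theta_i$ are the zeros of the monic polynomial $f$ of degree $k$ that is orthogonal to all polynomials of lower degree with respect to
\[
d\nu(x)=\prod_j(x+\alpha_j)^{-2}\,d\nu_0(x).
\]
These zeros are simple, and so depend smoothly on the shifts. Put $\ell_i(x)=f(x)/(x-\theta_i)$. Orthogonality gives $\int\ell_i\ell_m\,d\nu=0$ for $m\ne i$, and $\int\ell_i^2\,d\nu>0$ because $k\le d$.

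Differentiate the identity $\int f\ell\,d\nu=0$ with respect to $\alpha_j$, for a fixed polynomial $\ell$ of degree less than $k$, and then set $\ell=\ell_i$. With $\psi(x)=-2/(x+\alpha_j)$, the result is
\[
\frac{\partial\theta_i}{\partial\alpha_j}\int\ell_i^2\,d\nu=\int f\ell_i\,\psi\,d\nu
=\int\ell_i(x)^2(x-\theta_i)\bigl(\psi(x)-\psi(\theta_i)\bigr)\,d\nu(x).
\]
The last integral is nonnegative because $\psi$ is increasing on $(0,\infty)$. \qed

\end{document}
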